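# Failures Must Be Weighted Linearly: Which Contrastive Losses Beat Success Conditioning in Every MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

A common post-training objective adds a contrastive loss on success–failure pairs to supervised fine-tuning (SFT) on the successes. We determine which contrastive losses make this objective at least as good as SFT alone, known as success conditioning, in every Markov decision process (MDP). Among all continuous, monotone, nonnegative functions of the two likelihood ratios, exactly one nonconstant loss does so, up to scale and shift: the likelihood ratio of the failed rollout. That loss works for every SFT weight and every policy class. Every other one fails at every SFT weight, even with infinite data and tabular policies. We extend the necessity of linear weighting to losses on individual token probabilities. We also show that a condition number measures the cost of nonlinearity, exactly so for convex or concave penalties on failures. For DPO and the hinge loss, there are two-step MDPs where success conditioning succeeds with probability at least $1-\varepsilon$ and the combined objective with probability at most $\varepsilon$.

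## 1 Introduction

When rollouts are marked only as successes or failures, the simplest way to improve a policy is to imitate its successes (Zelikman et al., 2022). This update, success conditioning, never lowers the value of a tabular policy (Russo, 2026). It does discard the failures. Practitioners therefore add a term that contrasts failed rollouts with successful ones (Pang et al., 2024), and such terms are also used for agents that interact with an environment (Song et al., 2024).

Sarangi and Sinha (2026) asked when the added term helps. In contextual bandits, they proved that hinge and softplus losses improve on success conditioning once the margin and the SFT weight are large. They also built an MDP in which their hinge objectives lose for every choice of hyperparameters. Their guarantees concern unrestricted policies, and they list shared parameters and deterministic verifiers as limitations. This leaves a design question open: which losses, if any, can use failures without ever doing worse than success conditioning?

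We answer this question. Suppose that several actions are equally good and a loss pushes toward one of them. In a nearby MDP that action is slightly worse, and the push costs value. A loss that always matches success conditioning must therefore have no preference among equally good actions. We show that this requirement is a functional equation, and we solve it.

### 1.1 Our Contributions

Write $\rho_+$ and $\rho_-$ for the likelihood ratios, relative to the base policy, of a successful and a failed rollout. Let $\lambda>0$ be the SFT weight.

**(1) A complete characterization.** A nonconstant contrastive loss $\psi(\rho_+,\rho_-)$ dominates success conditioning in every MDP if and only if $\psi=a+c\rho_-$ with $c>0$. The answer is the same for tabular policies, for arbitrary policy classes, and for log-linear policies with deterministic transitions and a deterministic verifier (Theorem 3.1).

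**(2) Token-level and state-wise objectives.** Let the loss depend on all token probabilities of both rollouts and vanish on failures of probability zero. Domination still forces it to be proportional to $\rho_-$ (Theorem 3.2). A state-wise update that dominates must equal success conditioning wherever no action is sure to succeed (Lemma 3.3).

**(3) The price of nonlinearity.** For a penalty $g(\rho_-)$, let $\kappa$ be the ratio of the supremum to the infimum of $g(y)/y$. In the worst case, training multiplies the failure probability of success conditioning by a factor between $(\kappa+1)^2/(4\kappa)$ and $\kappa$. The factor equals $\kappa$ if $g$ is convex or concave, whatever the value of $\lambda$ (Theorem 3.4).

**(4) Collapse of standard losses.** Trajectory-level DPO and hinge objectives can lose almost all the value of success conditioning, and they can do worse than the base policy (Theorem 3.5).

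### 1.2 Related Work

**Learning from failed rollouts.** The closest work is Sarangi and Sinha (2026), from which we take the question and the form of the combined objective. Their MDP counterexample uses a state whose base value is small but whose value after success conditioning is one. Such states are the main ingredient of our constructions.

The linear loss itself is not new. It is the member of the tapered off-policy REINFORCE (TOPR) family of Le Roux et al. (2025) with an SFT update on positives and untruncated importance weights on negatives. They recommend truncating the weights and prove that the objective is bounded. Arnal et al. (2025) prove improvement over the behavior policy in bandits for a different asymmetric objective. Our contribution is the necessity of the linear form and the cost of departing from it. Its sufficiency follows from a standard comparison of penalized minimizers.

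**Contrastive objectives.** Our class includes DPO (Rafailov et al., 2023), the hinge loss of SLiC-HF (Zhao et al., 2023), SimPO (Meng et al., 2024), and the monotone losses of Tang et al. (2024). DPO is known to move probability onto unintended responses (Razin et al., 2025). Xiong et al. (2024) note that its multi-turn derivation relies on deterministic transitions, and Rawat (2026) observes empirically that it confuses luck with skill. Theorem 3.5 proves such a failure for exact population minimizers. In method, our result resembles the characterization of the logarithm as the only local proper scoring rule (Bernardo, 1979).

## 2 Preliminaries

**Finite-horizon MDPs.** An MDP has finitely many states and actions and an initial law $\mu$. Each episode contains at least one and boundedly many decisions, and ends in success or failure. Every decision state is reachable and has at least two actions. We write $V_\pi$ for the success probability of a policy $\pi$, and $F_\pi=1-V_\pi$. The base policy $\pi_0$ has full support, value $V_0\in(0,1)$, and action values $Q_0$.

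The success-conditioned policy is $\pi_0^+(a\mid s)\propto\pi_0(a\mid s)Q_0(s,a)$. It is arbitrary at states from which success is impossible.

**Records.** The *record* of a trajectory under $\pi$ is the list
$$z=((u_1,b_1),\dots,(u_T,b_T)),\qquad u_t=\pi(a_t\mid s_t)\in[0,1],\quad b_t=\pi_0(a_t\mid s_t)\in(0,1).$$
Put $u(z)=\prod_t u_t$, $b(z)=\prod_t b_t$, and $\rho(z)=u(z)/b(z)$. A record is *positive* if $u(z)>0$. Juxtaposition denotes concatenation.

**Definition 2.1 (Contrastive loss).** A contrastive loss is a function $\Psi(\sigma,z)\ge0$ of two nonempty records, with $\sigma$ positive. For each pair of lengths it is continuous, nonincreasing in each $u$-entry of $\sigma$, and nondecreasing in each $u$-entry of $z$.

- It is *vanishing* if $\Psi(\sigma,z)=0$ whenever $u(z)=0$.
- It is a *ratio loss* if $\Psi(\sigma,z)=\psi(\rho(\sigma),\rho(z))$, where $\psi(x,y)$ is continuous on $(0,\infty)\times[0,\infty)$, nonincreasing in $x$, and nondecreasing in $y$.

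We assume neither convexity nor differentiability. DPO is $\psi(x,y)=\ln(1+(y/x)^\beta)$, and the reweighted hinge is $\psi(x,y)=[\delta+\ln(y/x)]_+$. Both are vanishing. SimPO and the unweighted hinge are vanishing but are not ratio losses.

**The combined objective.** Draw independent base rollouts conditioned on success and on failure, and let $\sigma$ and $z$ be their records under $\pi$. For $\lambda>0$, define
$$\mathcal L(\pi)=\mathbb E\,\Psi(\sigma,z)+\lambda\,\mathcal L_{\rm SFT}(\pi),\qquad \mathcal L_{\rm SFT}(\pi)=-\mathbb E\ln u(\sigma),\tag{1}$$
with $\mathcal L=\infty$ when $\mathcal L_{\rm SFT}=\infty$.

Minimization is over all tabular policies unless a class is specified. Every class is assumed to contain a policy of finite loss. Minimizers exist in every closed class, because the sublevel sets are compact. Over all policies, $\pi_0^+$ minimizes $\mathcal L_{\rm SFT}$, and all minimizers have the same value (Russo, 2026; Sarangi and Sinha, 2026).

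In our counterexamples, one may regard the prompt as fixed and $\mu$ as the environment's first random response. The two rollouts then come from the same prompt.

**Definition 2.2 (Domination).** The pair $(\Psi,\lambda)$ is *$K$-competitive* if, for every MDP and base policy, some minimizer $\hat\pi$ of (1) satisfies $F_{\hat\pi}\le K F_{\pi_0^+}$. It *dominates* success conditioning if it is $1$-competitive. Let $K(\Psi,\lambda)\in[1,\infty]$ be the infimum of the valid constants $K\ge1$.

Allowing the most favorable minimizer makes our negative results stronger.

## 3 Main results

We first state the characterization and extend it beyond ratio losses. We then quantify the damage done by other losses, and finally describe what the linear loss gains. All proofs are in Appendix B.

### 3.1 Only the linear loss dominates $\pi_0^+$

A *log-linear class* is the closure of a family $\pi_\theta(a\mid s)\propto\pi_0(a\mid s)e^{\langle\theta,\phi(s,a)\rangle}$, $\theta\in\mathbb R^d$.

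**Theorem 3.1.** *For a nonconstant ratio loss $\psi$, the following are equivalent.*

*(a) For some $\lambda>0$, the pair $(\psi,\lambda)$ dominates success conditioning.*

*(b) For some $\lambda>0$, the following holds for every log-linear class in every MDP whose initial state, transitions and outcomes are deterministic. Some minimizer of $\mathcal L$ has value at least that of some minimizer of $\mathcal L_{\rm SFT}$.*

*(c) For every $\lambda>0$, MDP and policy class, every minimizer of $\mathcal L$ has value at least that of every minimizer of $\mathcal L_{\rm SFT}$.*

*(d) $\psi(x,y)=a+cy$ for constants $a\ge0$ and $c>0$.*

The surviving loss penalizes the probability of a failure rather than its logarithm. It also ignores the paired success, so no loss that actually compares the two ratios has the guarantee.

### 3.2 Token-level and state-wise objectives

Ratio losses exclude length normalization, token weights and reference-free scores. These freedoms do not change how failures must be treated.

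**Theorem 3.2.** *If $\Psi$ is vanishing and $(\Psi,\lambda)$ dominates success conditioning for some $\lambda>0$, then there is a function $B$ such that*
$$\Psi(\sigma,z)=B(\sigma)\,\rho(z)\qquad\text{for all }\sigma,z.$$

In particular, no nonzero vanishing loss that ignores the base probabilities can dominate. At this level of generality $B$ need not be constant. The choice $B(\sigma)=-\ln u(\sigma)$ gives $\mathcal L=(\lambda+F_\pi/(1-V_0))\,\mathcal L_{\rm SFT}$, which dominates because $\pi_0^+$ minimizes the second factor.

Sarangi and Sinha (2026) contrast actions taken at the same state. The resulting policy at a state $s$ is a function of $\pi_0(\cdot\mid s)$ and $Q_0(s,\cdot)$ alone. Call any such function a *state-wise rule*.

**Lemma 3.3.** *If a state-wise rule has value at least $V_{\pi_0^+}$ in every MDP, then it agrees with $\pi_0^+$ at every state where $0<\max_aQ_0(s,a)<1$.*

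### 3.3 The price of a nonlinear loss

Let $g\ge0$ be a function that is not identically zero. Its *condition number* is
$$\kappa(g)=\frac{\sup_{y>0}g(y)/y}{\inf_{y>0}g(y)/y}\in[1,\infty].$$

**Theorem 3.4.** *Let $\psi$ be a vanishing ratio loss and let $\lambda>0$. Fix $x>1$ such that $g=\psi(x,\cdot)$ is not identically zero, and put $\kappa=\kappa(g)$.*

1. *We have $K(\psi,\lambda)\ge(\kappa+1)^2/(4\kappa)$, read as $\infty$ if $\kappa=\infty$. If $g$ is convex or concave, then $K(\psi,\lambda)\ge\kappa$.*
2. *Suppose $\psi$ does not depend on its first argument and $\kappa<\infty$. Then in every MDP and policy class, all minimizers $\hat\pi$ of $\mathcal L$ and $\pi_{\rm SFT}$ of $\mathcal L_{\rm SFT}$ satisfy $F_{\hat\pi}\le\kappa F_{\pi_{\rm SFT}}$.*

For a convex or concave penalty on failures, the worst-case factor is therefore exactly $\kappa$. A heavier SFT term does not reduce it.

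DPO and the reweighted hinge have $\kappa=\infty$. So does the TOPR penalty, which is $y$ for $y\le1$ and $1+\ln y$ afterwards. TOPR weights successes and failures by their frequencies, which makes $\lambda$ depend on $V_0$. Theorems 3.2 and 3.4 also hold in that case (Remark B.5).

### 3.4 DPO and hinge losses can collapse

Let $g:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $g(0)=0$, $g(1)>0$, and $g(y)=o(y)$ as $y\to\infty$. A *sublinear margin loss* is either $g(\rho(z)/\rho(\sigma))$ or $g(u(z)/u(\sigma))$. Examples are DPO with any $\beta>0$ and both hinge losses with any $\delta>0$.

**Theorem 3.5.** *Fix a sublinear margin loss and $\varepsilon\in(0,1)$.*

1. *For every $\lambda>0$, there is an MDP with at most two decisions per episode in which $V_{\pi_0^+}\ge1-\varepsilon$ and every minimizer of $\mathcal L$ has value at most $\varepsilon$.*
2. *For every $\lambda>0$, there is an MDP in which every minimizer has value below $V_0$.*
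3. *If $g>0$ on $(0,\infty)$, as for DPO, there is an MDP with $V_0\ge1-\varepsilon$ in which every minimizer has value at most $\varepsilon$ for all sufficiently small $\lambda$.*

In these examples the policy learns to give up after bad luck. An honest attempt sometimes fails in a way that is common in the data, and this is penalized. Failing on purpose through a rare action costs almost nothing.

The bandit guarantee of Sarangi and Sinha (2026) lets $\lambda$ be large depending on the instance. In MDPs this freedom does not rescue a nonlinear loss.

**Lemma 3.6.** *Let $\psi$ be a vanishing ratio loss that is locally Lipschitz on $(0,\infty)^2$. Suppose $\psi(x,\cdot)$ is nonlinear for some $x>1$. For every $\lambda_0>0$ there is a single MDP in which, for all $\lambda\ge\lambda_0$, every minimizer has value below $V_{\pi_0^+}$.*

### 3.5 What the linear loss gains

**Lemma 3.7.** *Let $\psi(x,y)=y$, and let $\hat\pi$ minimize $\mathcal L$ over a class $\Pi$.*

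1. *Suppose $\Pi$ is differentiably parametrized by an open set, $\pi_{\rm SFT}$ minimizes $\mathcal L_{\rm SFT}$ over $\Pi$, and the gradient of $V$ at $\pi_{\rm SFT}$ is nonzero. Then $V_{\hat\pi}>V_{\pi_{\rm SFT}}$.*
2. *If the trajectory laws of $\Pi$ form a convex set, then $V_{\hat\pi}\ge\sup_{\pi\in\Pi}V_\pi-\lambda(1-V_0)$.*

The first part gives a strict gain under shared parameters, including with a deterministic verifier. The second applies to tabular policies whenever states record the history, and its bound does not depend on the horizon.

## 4 Conclusion

Among ratio losses, only the importance weight of the failed rollout can be added to SFT with a guarantee in every MDP, and it gives that guarantee under every parametrization. Replacing it with a logarithm or truncating it allows the failure probability to grow by an unbounded factor. Guarantees for such losses must rest on assumptions about the environment.

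## References

- C. Arnal, G. Narozniak, V. Cabannes, Y. Tang, J. Kempe and R. Munos. Asymmetric REINFORCE for off-policy reinforcement learning. arXiv:2506.20520, 2025.
- J. M. Bernardo. Expected information as expected utility. *Annals of Statistics*, 7, 1979.
- N. Le Roux, M. G. Bellemare, et al. Tapered off-policy REINFORCE. arXiv:2503.14286, 2025.
- Y. Meng, M. Xia and D. Chen. SimPO: Simple preference optimization with a reference-free reward. NeurIPS, 2024.
- R. Y. Pang et al. Iterative reasoning preference optimization. NeurIPS, 2024.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- P. Rawat. A survey of reinforcement learning for economics. arXiv:2603.08956, 2026.
- N. Razin et al. Unintentional unalignment: Likelihood displacement in direct preference optimization. ICLR, 2025.
- D. Russo. Success conditioning as policy improvement. arXiv:2601.18175, 2026.
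- S. Sarangi and G. Sinha. Learning from failures: When contrastive post-training beats success conditioning. arXiv:2611.39411, 2026.
- Y. Song et al. Trial and error: Exploration-based trajectory optimization of LLM agents. ACL, 2024.
- Y. Tang et al. Generalized preference optimization. arXiv:2402.05749, 2024.
- W. Xiong et al. Building math agents with multi-turn iterative preference learning. arXiv:2409.02392, 2024.
- E. Zelikman, Y. Wu, J. Mu and N. Goodman. STaR: Bootstrapping reasoning with reasoning. NeurIPS, 2022.
- Y. Zhao et al. SLiC-HF: Sequence likelihood calibration with human feedback. arXiv:2305.10425, 2023.

## A Limitations

**Scope.** The results are worst-case statements about one round of exact minimization. A nonlinear loss may do well on a particular task. We do not classify losses that compare more than two whole rollouts, and we do not determine all admissible factors $B$ in Theorem 3.2.

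**Finite samples.** Importance ratios can grow exponentially with the horizon, so the linear loss can be hard to estimate from old rollouts. Theorem 3.4 shows that tapering its growth forfeits the guarantee. Fresh rollouts avoid the large weights, since $\nabla F_\pi=\mathbb E_\pi[\mathbf 1\{\text{failure}\}\nabla\ln u]$. We prove no sample-complexity bound for either approach.

## B Proofs of technical results

### B.1 Auxiliary lemmas

An action is *fatal* if it causes immediate failure with probability one. A *gate* with pass rate $q\in(0,1)$ is a state with two actions. One has base probability $q$ and succeeds at once, and the other is fatal. The value of a gate is $q$ under $\pi_0$ and $1$ under $\pi_0^+$.

**Lemma B.1 (Fatal actions).** *Let $\Psi$ be vanishing or a ratio loss. Suppose every state with a fatal action lies on a successful trajectory, and every failed trajectory through such a state ends with a fatal action. Then no minimizer of $\mathcal L$ plays a fatal action.*

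*Proof.* Suppose a minimizer does. At all such states simultaneously, move the mass on fatal actions to an action that lies on a successful trajectory. The $u$-entries of successful records weakly increase, and $\mathcal L_{\rm SFT}$ strictly decreases. Each failed record is either unchanged or now has $u=0$. Hence no pair's loss increases, which contradicts minimality. ∎

**Lemma B.2 (Limits of minimizers).** *On an open simplex, let $J_n(p)=\Phi_n(p)-\sum_ic_{n,i}\ln p_i$. Suppose the continuous functions $\Phi_n\ge0$ converge to $\Phi$ uniformly on compact sets, and $c_{n,i}\to c_i>0$. Then any sequence of minimizers of $J_n$ has a subsequence converging to a minimizer of $\Phi(p)-\sum_ic_i\ln p_i$.*

*Proof.* Comparison with a fixed point bounds the minimum values. The logarithmic terms then keep the minimizers in a compact set, where the convergence is uniform. ∎

A *solvable tree* is a tree-shaped MDP, with a base policy, in which every decision state has a non-fatal action and every failed trajectory ends with a fatal action. Every non-fatal action then lies on a successful trajectory. As a building block we also allow the *trivial* tree, which succeeds without a decision. A *mixture* of trees selects one of them by an initial random draw.

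For a solvable tree $D$, let $v(D)$ be its base value. Let $\alpha_D$ be the measure that places the base probability of each successful trajectory on its record under $\pi_0^+$. Its total mass is $v(D)$. Both $v(D)$ and $\alpha_D$ are linear under mixtures, because $\pi_0^+$ at a state depends only on the subtree below that state.

**Lemma B.3 (Solvable trees separate functions).** *Let $f$ be a function on positive records, including the empty record, that is continuous at each length. If $\int f\,d\alpha_D=0$ for every solvable tree $D$, then $f=0$.*

*Proof.* The trivial tree gives $f(\emptyset)=0$. By induction on length, it suffices to show that $\sigma\mapsto f((u,b)\sigma)$ satisfies the same hypothesis for all $u\in(0,1]$ and $b\in(0,1)$. That is, we must show that
$$A(u,b,D):=b\int f((u,b)\sigma)\,\alpha_D(d\sigma)$$
is always zero.

Consider a root with one fatal action and $n$ further actions. Action $i$ has base probability $b_i$ and leads to a solvable tree $D_i$, where $\sum_ib_i<1$. The hypothesis gives
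$$\sum_{i=1}^nA(u_i,b_i,D_i)=0,\qquad u_i=\frac{b_iv(D_i)}{\sum_jb_jv(D_j)}.\tag{2}$$
The case $n=1$ settles $u=1$.

For $M\in(0,1)$, put $k_M(u)=A(u,uM,\text{trivial})$. By (2), $\sum_ik_M(u_i)=0$ whenever positive numbers $u_i$ sum to one. Hence $k_M(1/n)=0$ and $k_M(j/n)=-(n-j)k_M(1/n)=0$. By continuity, $k_M=0$.

Now fix $u<1$ and $b$, and put $M=bv(D)/u$. If $v(D)$ is small enough, then $M<1$ and $b+(1-u)M<1$. Apply (2) with one action of base probability $b$ leading to $D$, and one of base probability $(1-u)M$ leading to the trivial tree. This gives $A(u,b,D)=-k_M(1-u)=0$.

For arbitrary $D$, let $E$ be a gate with a small pass rate. Both $E$ and the mixture $\eta D+(1-\eta)E$, for small $\eta>0$, have small base value. So $A(u,b,\cdot)$ vanishes on both, and by linearity it vanishes on $D$. ∎

### B.2 Measuring a loss with a rare subproblem

A *probe* is a finite decision tree without chance moves, with a base policy that reaches leaf $\ell$ with probability $b_\ell$. Each leaf carries numbers $e_\ell,Q_\ell>0$ with $e_\ell+Q_\ell<1$. On reaching leaf $\ell$, the episode fails with probability $e_\ell$. Otherwise it moves to a gate with pass rate $Q_\ell/(1-e_\ell)$. Thus the base value $Q_\ell$ and the unavoidable risk $e_\ell$ can be set independently.

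A full-support policy on the decision tree corresponds to a distribution $p$ in the open simplex on the leaves. Let $z_\ell(p)$ be the record of leaf $\ell$. Success conditioning gives $p^+_\ell\propto b_\ell Q_\ell$.

Let $D$ be a solvable tree with $v(D)<1$ and no empty trajectory. A *site* of $D$ is either its start or an action at an initial state that has no fatal action. Let $w$ be the record of the site under $\pi_0^+$, which is empty for the start. Put
$$G(z)=\int\Psi(\sigma,z)\,\alpha_D(d\sigma),\qquad\Lambda=\lambda(1-v(D))>0.$$

**Lemma B.4 (Probe lemma).** *Let $\Psi$ be vanishing and let $(\Psi,\lambda)$ be $K$-competitive. For every such $D$, site and probe, the function*
$$J(p)=\sum_\ell b_\ell\bigl[e_\ell\,G(w\,z_\ell(p))-\Lambda Q_\ell\ln p_\ell\bigr]$$
*has a minimizer $p$ with $\langle p,e\rangle\le K\langle p^+,e\rangle$.*

*Proof.* Modify $D$ so that, at the site, the episode is diverted into the probe with probability $\zeta$. The new base value $V_0$ tends to $v(D)$ as $\zeta\downarrow0$. Let $m$ be the base probability of reaching the site.

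Lemma B.1 applies to this MDP. A minimizer is therefore a pair $(\xi,p)$, where $\xi$ is a policy on the non-fatal actions of $D$. Failures ending in a fatal action cost nothing, so
$$V_0(1-V_0)\,\mathcal L=\lambda(1-V_0)S_\zeta(\xi)+\zeta m\sum_\ell b_\ell\bigl[e_\ell\,G_{\zeta,\xi,p}(w_\xi z_\ell(p))-\lambda(1-V_0)Q_\ell\ln p_\ell\bigr].\tag{3}$$
The terms are as follows.

- $w_\xi$ is the record of the site under $\xi$.
- $S_\zeta(\xi)=-\sum n_\zeta(s,a)\ln\xi(a\mid s)$, summed over the non-fatal actions of $D$. Here $n_\zeta(s,a)$ is the base probability of taking $a$ at $s$ and succeeding.
- $G_{\zeta,\xi,p}(z)$ is the sum, over successful trajectories, of the base probability times $\Psi(\sigma,z)$, with $\sigma$ the record under $(\xi,p)$.

Choose a minimizer $(\xi_\zeta,p_\zeta)$ as in Definition 2.2. Let $\xi^+$ be the success-conditioned policy of $D$. All terms of (3) are nonnegative, so comparison with $\xi^+$ and a fixed $p$ gives $S_\zeta(\xi_\zeta)\le S_\zeta(\xi^+)+O(\zeta)$. The weights $n_\zeta$ converge to positive limits, and $\xi^+$ uniquely minimizes $S_0$. Hence $\xi_\zeta\to\xi^+$.

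The point $p_\zeta$ minimizes the sum over $\ell$ in (3) at $\xi=\xi_\zeta$. Successes inside the probe have base probability $O(\zeta)$. Therefore $G_{\zeta,\xi_\zeta,p}(w_{\xi_\zeta}z_\ell(p))\to G(wz_\ell(p))$, uniformly for $p$ in compact sets. By Lemma B.2, a subsequence of $p_\zeta$ converges to a minimizer $p$ of $J$.

The chosen minimizer fails with probability $\zeta m\,\rho(w_{\xi_\zeta})\langle p_\zeta,e\rangle$. Success conditioning fails with probability $\zeta m\,(\rho(w)+o(1))\langle p^+,e\rangle$. Since $\rho(w_{\xi_\zeta})\to\rho(w)>0$, the competitive inequality passes to the limit. ∎

**Remark B.5.** The proof uses $\lambda$ only through the positive limit $\Lambda$. So Lemma B.4, and with it Theorems 3.2 and 3.4, also holds when $\lambda$ is a continuous positive function of $V_0$.

### B.3 Proofs of the characterization

**Proof of Theorem 3.2.** Fix $D$ as in Lemma B.4, use its start as the site, and put $\gamma(z)=b(z)G(z)$.

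*Step 1: the loss is indifferent among equally risky leaves.* Fix a decision tree and let $\Phi(p)=\sum_\ell\gamma(z_\ell(p))$. We show that $\Phi$ is constant.

Take all $Q_\ell\in(0,\frac12)$, an arbitrary vector $d$, and $e_\ell=\frac12+\epsilon d_\ell$ for small $\epsilon>0$. Lemma B.4 with $K=1$ gives a minimizer with $\langle p-p^+,d\rangle\le0$. Let $\epsilon\downarrow0$. By Lemma B.2, for every $d$ the function
$$J_Q(p)=\tfrac12\Phi(p)-\Lambda\sum_\ell b_\ell Q_\ell\ln p_\ell$$
has a minimizer with $\langle p-p^+,d\rangle\le0$.

The map $Q\mapsto\min_pJ_Q(p)$ is finite and concave, so it is differentiable almost everywhere. At a point of differentiability, its $\ell$-th partial derivative equals $-\Lambda b_\ell\ln p_\ell$ for every minimizer $p$. The minimizer is therefore unique there, and the choice $d=p-p^+$ shows that it equals $p^+$.

Thus $J_Q(p^+)\le J_Q(p)$ for all $p$ and almost all $Q$. By continuity this holds for all $Q$. Given any $p'$, set $Q_\ell=\eta p'_\ell/b_\ell$, so that $p^+=p'$. Letting $\eta\downarrow0$ gives $\Phi(p')\le\Phi(p)$ for all $p$ and $p'$. Hence $\Phi$ is constant. By continuity, the sum of $\gamma$ over the leaves has the same value for policies without full support.

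*Step 2: the constant does not depend on the decision tree.* Consider the policy that goes deterministically to a leaf $\ell$. Since $\Psi$ is vanishing, the constant equals $\gamma$ at that leaf's record. Keep the first action on the path to $\ell$ and its subtree. Replace the other root actions by two leaves, one of which has any sufficiently small base probability $\beta$. The constant is unchanged, and it also equals $\gamma((1,\beta))$. So all decision trees share one constant $c_D$. Put $\gamma(\emptyset)=c_D$.

*Step 3: the functional equation.* Fix a record $z$ and positive numbers $b_1,b_2,b_3$ with sum one. Let $\varphi_i(u)=\gamma(z(u,b_i))$. Splitting a leaf with record $z$ into three actions does not change the sum of $\gamma$ over the leaves. Therefore
$$\varphi_1(s)+\varphi_2(t)+\varphi_3(1-s-t)=\gamma(z)\qquad(s,t\ge0,\ s+t\le1).$$
For empty $z$ this is Step 2 applied to a tree of depth one.

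Each $\varphi_i(0)$ is zero. Comparing $(s,t)$ with $(s+t,0)$ gives $\varphi_1(s)+\varphi_2(t)=\varphi_1(s+t)$, and setting $s=0$ gives $\varphi_2=\varphi_1$. So $\varphi_1$ is continuous and additive, with $\varphi_1(1)=\gamma(z)$. Hence $\gamma(z(u,b_1))=u\,\gamma(z)$. By induction $\gamma(z)=c_Du(z)$, that is, $G(z)=c_D\rho(z)$.

*Step 4: removing the average over successes.* Let $z_*=((\frac12,\frac12))$, so that $\rho(z_*)=1$. Fix $z$, and define $f(\emptyset)=0$ and
$$f(\sigma)=\Psi(\sigma,z)-\rho(z)\Psi(\sigma,z_*).$$
Step 3 gives $\int f\,d\alpha_D=0$ whenever $v(D)<1$ and $D$ has no empty trajectory. Mixing with a gate removes the first restriction. The second can be removed because $f(\emptyset)=0$ and $\alpha_D$ is linear under mixtures. Lemma B.3 now gives $f=0$, which is the claim with $B=\Psi(\cdot,z_*)$. ∎

The next lemma removes the dependence of a ratio loss on the success.

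**Lemma B.6.** *Let $\psi$ be a ratio loss such that $(\psi,\lambda)$ dominates success conditioning. Then (i) $\psi(\cdot,0)$ is constant, and (ii) if $\psi(x,y)=B(x)y$, then $B$ is constant.*

*Proof.* In case (i) put $e=0$ and $f=\psi(\cdot,0)$. In case (ii) put $e=\frac12$ and $f=B/2$. In both cases $f$ is continuous, nonincreasing and nonnegative, so it has a limit $f(\infty)$.

Fix $p,b\in(0,1)$, put $k=\frac{p(1-e)}{(1-p)b}$, and let $q>0$ be small. The initial state has two actions, each of base probability $\frac12$.

- Action 1 fails with probability $e+q$. It leads to a gate with pass rate $b$ with probability $kq$. Otherwise it leads to a gate with pass rate $q^2$.
- Action 2 fails with probability $e$. Otherwise it leads to a gate with pass rate $q$.

By Lemma B.1, a minimizer is described by the probability $t$ of action 1. It fails with probability $e+qt$. Domination therefore gives a minimizer with $t\le\pi_0^+(1)$, and $\pi_0^+(1)\to p$ as $q\downarrow0$.

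The three successful trajectories have ratios $2t/b$, $2t/q^2$ and $2(1-t)/q$. Their conditional probabilities tend to $p$, $0$ and $1-p$. In case (i), the failed rollout has ratio zero except with conditional probability $O(q)$, and its ratio never exceeds $2$. In case (ii), its mean ratio is $(e+qt)/(1-V_0)$, which tends to $\frac12$. In both cases the contrastive term converges to $pf(2t/b)+(1-p)f(\infty)$, uniformly on compact subsets of $(0,1)$.

By Lemma B.2, the function
$$t\mapsto p\,f(2t/b)+\lambda\,\mathrm{KL}(p\,\|\,t)$$
has a minimizer in $(0,p]$, where KL is the binary divergence. This function is strictly decreasing on $(0,p]$, so $p$ is a global minimizer. For $t\ge p$ it follows that
$$0\le p\,[f(2p/b)-f(2t/b)]\le\lambda\,\mathrm{KL}(p\,\|\,t)=O((t-p)^2).$$
Thus $f$ has right derivative zero at $2p/b$, which is an arbitrary positive number. A continuous function whose right derivative is everywhere zero is constant. ∎

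**Proof of Theorem 3.1.**

*(a)⇒(d).* By Lemma B.6(i), $\psi(\cdot,0)$ equals a constant $a$. Then $\psi-a$ is a vanishing ratio loss with the same minimizers. One-step records realize all ratios, so Theorem 3.2 gives $\psi(x,y)-a=B(x)y$. By Lemma B.6(ii), $B$ is constant. It is positive because $\psi$ is nonconstant.

*(d)⇒(c).* Since $\pi_0$ has full support,
$$\mathbb E\,\rho(z)=F_\pi/(1-V_0).\tag{4}$$
Let $C$ denote the contrastive term of (1). Minimizers satisfy $\mathcal L(\hat\pi)\le\mathcal L(\pi_{\rm SFT})$ and $\mathcal L_{\rm SFT}(\hat\pi)\ge\mathcal L_{\rm SFT}(\pi_{\rm SFT})$. Hence, for any loss,
$$C(\hat\pi)\le C(\pi_{\rm SFT}).\tag{5}$$
For the loss in (d), equations (4) and (5) give $F_{\hat\pi}\le F_{\pi_{\rm SFT}}$.

*(c)⇒(b).* A log-linear class is closed and contains $\pi_0$, so both minimizers exist.

*(b)⇒(a).* Given an MDP, replace each random draw, including the initial state and the outcome, by a decision state whose base policy is the law of that draw. The new MDP is deterministic. Give the new states zero features and the original state–action pairs one-hot features. The log-linear class then consists of all policies that agree with $\pi_0$ at the new states. Ratios and values are as in the original MDP, and $\mathcal L_{\rm SFT}$ changes by a constant. So (b) for the new MDP is (a) for the original one. ∎

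**Proof of Lemma 3.3.** Suppose the rule differs from $\pi_0^+$ on base probabilities and action values $Q$ with $0<\max_aQ_a<1$. Then it gives some action $a$ more probability than $\pi_0^+(a)$. Build an MDP whose initial state has these data. Action $a$ ends the episode and succeeds with probability $Q_a$. Every other action $a'$ leads to a gate with pass rate $Q_{a'}$, or is fatal if $Q_{a'}=0$. Success conditioning fails with probability exactly $\pi_0^+(a)(1-Q_a)$. The rule fails more often through action $a$ alone. ∎

### B.4 Proofs of the quantitative guarantees

**Proof of Theorem 3.4.** Put $h(y)=g(y)/y$ and $m=\inf h$. Part 2 follows from (4), (5), and the bounds $my\le g(y)\le(\sup h)\,y$.

For part 1, suppose $(\psi,\lambda)$ is $K$-competitive with $K>1$. Fix $K'>K$ and put $t=(K'-K)/(K'-1)\in(0,1)$. We claim that
$$\min_{y\in[ty_1,\,y_1]}h(y)\le K'm\qquad\text{for every }y_1>0.\tag{6}$$

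Fix $y_1,y_2>0$, and choose $\omega\in(0,1)$ with $\omega/y_1+\omega/y_2<1$. Let $D$ have a root with two actions of base probabilities $\beta$ and $1-\beta$. They lead to gates with pass rates
$$\frac{\omega}{x}\qquad\text{and}\qquad\frac{1-\beta\omega}{(1-\beta)x}.$$
Both rates are below one for small $\beta$, because $x>1$. We have $v(D)=1/x$. Under $\pi_0^+$, both successful trajectories have ratio $x$, and the first root action has ratio $\omega$. Use that action as the site. Then $G(wz)=g(\omega\rho(z))/x$.

Take a probe with one decision and three actions, where $b_1=\omega/y_1$ and $b_2=\omega/y_2$. Set $e=\epsilon(1,K',K')$ with $0<\epsilon<1/K'$, and $Q=(\eta,\eta^2,\eta^2)$. Apply Lemma B.4 and let $\eta\downarrow0$, so that $p^+\to(1,0,0)$. The logarithmic part of $J$ is nonnegative and tends to zero at each interior point. Hence any limit point $p$ of the minimizers minimizes the continuous function
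$$\Phi(p)=\sum_ib_ie_i\,g(\omega p_i/b_i)$$
on the closed simplex. It also satisfies $p_1+K'(1-p_1)\le K$, which means $p_1\ge t$.

Use $g(y)\ge my$ on the last two actions, and compare $p$ with $(0,1,0)$:
$$p_1h(p_1y_1)+K'(1-p_1)m\le\frac{\Phi(p)}{\epsilon\omega}\le K'h(y_2).$$
Therefore $h(p_1y_1)\le K'm+K'(h(y_2)-m)/t$. Letting $h(y_2)$ approach $m$ proves (6).

Now fix $y>0$. By (6), some $y'\in[y,y/t]$ has $h(y')\le K'm$. Since $g$ is nondecreasing, $h(y)\le g(y')/y\le K'm/t$. As $g$ is not identically zero, this gives $m>0$ and
$$\kappa\le\frac{K'(K'-1)}{K'-K}.$$
The choice $K'=K+\sqrt{K(K-1)}$ gives $\sqrt\kappa\le\sqrt K+\sqrt{K-1}$. The map $s\mapsto s+1/s$ is increasing for $s\ge1$, so $\sqrt\kappa+1/\sqrt\kappa\le2\sqrt K$. This is the first bound.

If $g$ is convex or concave, then $h$ is monotone. By (6), there are points on both sides of any $y$ at which $h\le K'm$. Hence $\sup h\le K'm$, and letting $K'\downarrow K$ gives $\kappa\le K$. Taking the infimum over $K$ completes the proof. ∎

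**Proof of Lemma 3.7.** By (4), $\mathcal L=F_\pi/(1-V_0)+\lambda\mathcal L_{\rm SFT}$.

In part 1, the gradient of $\mathcal L_{\rm SFT}$ vanishes at $\pi_{\rm SFT}$, so the gradient of $\mathcal L$ does not. Thus $\mathcal L(\hat\pi)<\mathcal L(\pi_{\rm SFT})$, and (5) is strict.

In part 2, mix the trajectory law of $\hat\pi$ with that of any $\pi\in\Pi$, giving the latter weight $t$. Each trajectory keeps at least a fraction $1-t$ of its probability. So $\mathcal L_{\rm SFT}$ rises by at most $-\ln(1-t)$, and minimality gives
$$t\,(V_\pi-V_{\hat\pi})/(1-V_0)\le-\lambda\ln(1-t).$$
Divide by $t$ and let $t\downarrow0$. ∎

### B.5 MDP counterexamples

**Proof of Theorem 3.5.** Each MDP starts in either a lucky or an unlucky state. The unlucky state has one non-fatal action, called *try*. We write $t$ for its probability under the trained policy. The estimates below hold for both forms of the margin loss.

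*Part 1.* The lucky state has probability $\varepsilon/2$ and two actions of base probability $\frac12$. The first succeeds. The second succeeds at once with probability $\varepsilon/8$, and otherwise leads to a gate with pass rate $\varepsilon/8$. Success conditioning gives the second action probability less than $\varepsilon/4$.

At the unlucky state, try has base probability $\frac12$. It fails with probability $\varepsilon$, and otherwise leads to a gate with pass rate $\theta$. There are two fatal actions, with base probabilities $\theta$ and $\frac12-\theta$. Success conditioning always tries, so $V_{\pi_0^+}\ge1-\varepsilon$.

Let $\theta\downarrow0$. Consider the policy that tries with probability $\theta$, otherwise takes the rare fatal action, and follows $\pi_0^+$ at all other states. A pair consisting of a lucky success and an immediately failed try costs $g(O(\theta))$. Every other pair of nonzero cost has weight $O(\theta)$ and costs at most $g(O(1/\theta))$. The contrastive term therefore tends to zero. The unlucky success contributes $O(\theta\ln(1/\theta))$ to $\mathcal L_{\rm SFT}$, and the contribution of the lucky successes is as small as possible.

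Comparing with this policy shows two things about the minimizers. Their contrastive term tends to zero, and their policy at the lucky state tends to $\pi_0^+$.

Let $r$ be a minimizer's probability of the second lucky action. Pair the immediate success after that action with the immediately failed try. This pair has weight bounded away from zero and costs $g(t/r)$. Since $g(1)>0$, we must have $t<r<\varepsilon/2$ for small $\theta$. The value is then at most $\varepsilon/2+t\le\varepsilon$.

In the remaining parts, the lucky state has two successful actions of base probability $\frac12$. At the unlucky state, try has base probability $1-\theta$ and ends the episode, and there is one fatal action.

*Part 2.* Let the lucky state have probability $\frac12$, and let try succeed with probability $\theta$. Consider the policy that is uniform at the lucky state and has $t=\theta$. Its contrastive term is at most
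$$g(O(\theta))+O(\theta)\,g(O(1/\theta))+O(\theta)\,g(1)+O(\theta^2)\,g(O(1/\theta^2)),$$
which tends to zero. As in part 1, the minimizers have contrastive term tending to zero and become uniform at the lucky state.

Pair a lucky success with a failed try. Since $g$ is continuous and nondecreasing with $g(1)>0$, this pair forces $\limsup t<1$. Thus $t<1-\theta$ for small $\theta$, and the value $\frac12+\frac12\theta t$ is below $V_0$.

*Part 3.* Let the lucky state have probability $\varepsilon/2$, let try succeed with probability $1-\varepsilon/2$, and take $\theta\le\varepsilon/2$. Then $V_0\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

A successful try paired with a failed try costs $g(1)$ under every policy of finite loss. Subtract this constant term from $\mathcal L$. Pairs of a lucky success and a failed try have total weight at least some $w_0>0$ that does not depend on $\theta$. If $t\ge\varepsilon/2$, they contribute at least $w_0\,g(\varepsilon/4)>0$.

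On the other hand, the policy that is uniform at the lucky state and tries with probability $t_0$ has remaining loss at most
$$g(2t_0)+O(\theta)\,g\bigl(O(1/(\theta t_0))\bigr)+\lambda\ln(2/t_0).$$
This is below $w_0\,g(\varepsilon/4)$ if we choose first $t_0$, then $\theta$, and then $\lambda$ small enough. Every minimizer then has $t<\varepsilon/2$, and so has value at most $\varepsilon$. ∎

**Proof of Lemma 3.6.** The function $g=\psi(x,\cdot)$ is locally Lipschitz on $(0,\infty)$ and nonlinear, so its derivative is not almost everywhere constant. Hence there are differentiability points $y_1,y_2$ on opposite sides of $1$ with $g'(y_1)<g'(y_2)$. Choose $b_1,b_2>0$ with $b_1+b_2=b_1y_1+b_2y_2=1$, and put $p=b_1y_1$. Fix $\epsilon\in(0,1)$ so small that
$$\Phi(t)=(1+\epsilon)\,b_1\,g(t/b_1)+b_2\,g((1-t)/b_2)$$
has $\Phi'(p)<0$. Choose a compact neighborhood $U\subset(0,1)$ of $p$ on which $(\Phi(t)-\Phi(p))/(t-p)$ is bounded above by a negative constant.

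The MDP starts at a gate with pass rate $1/x$ with probability $1-\zeta$, and otherwise in a probe with two actions. The probe has base probabilities $b_i$, fixed base values $Q_i<\frac12$ proportional to $y_i$, and risks $e=\eta(1+\epsilon,1)$ with $0<\eta\le\frac14$. Success conditioning plays action 1 with probability $p$, and $V_0$ does not depend on $\eta$.

By Lemma B.1, only the probability $t$ of action 1 is free. Up to a positive factor and an additive constant, the objective is
$$\eta\bigl[(1-\zeta)\Phi(t)/x+\zeta E_\eta(t)\bigr]+\lambda(1-V_0)(b_1Q_1+b_2Q_2)\,\mathrm{KL}(p\,\|\,t).$$
Here $E_\eta\ge0$ collects the pairs with both rollouts in the probe. It is bounded and Lipschitz on $U$, uniformly in $\eta$. Fix $\zeta$ so small that the difference quotients at $p$ of the bracket are still bounded above by a negative constant on $U$.

Comparison with $t=p$ shows that every minimizer has $\mathrm{KL}(p\,\|\,t)=O(\eta/\lambda_0)$. For small $\eta$, all minimizers therefore lie in $U$, for every $\lambda\ge\lambda_0$. Within $U$, every $t<p$ has larger loss than $p$. A point slightly above $p$ has smaller loss than $p$, because the KL term has derivative zero there. So every minimizer has $t>p$, and its value is $V_{\pi_0^+}-\zeta\eta\epsilon(t-p)<V_{\pi_0^+}$. ∎
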